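# Regret and Hard Violation for Constrained Markov Decision Processes with Adversarial Losses and Constraints: A Counterexample and a Short Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

We study episodic Constrained Markov Decision Processes (CMDPs) with adversarial losses and constraints, bandit feedback, and unknown transitions. A recent paper claims $\widetilde{\mathcal O}(\sqrt T)$ regret and $\widetilde{\mathcal O}(\sqrt T)$ hard violation in this setting. We show that the theorem is false as stated. Every bandit learner has expected hard violation at least $T/6$ on some one-step instance with three actions. The proposed algorithm reads the expected violation of its current policy, which bandit feedback does not reveal, and even with that number it can have linear regret.

We then prove the claimed rates for a different algorithm, which needs only one bit of that number: whether it is positive. With high probability, both regret and hard violation are $\widetilde{\mathcal O}(HS\sqrt{AT})$ against an adaptive adversary, without Slater's condition. The proof is short and uses only textbook inequalities. It needs no upper occupancy bound, occupancy-difference lemma, or Lyapunov function.

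## 1 Introduction

A reinforcement learning agent must often respect safety or budget requirements while it learns. CMDPs (Altman, 1999) model this by attaching a constraint cost, as well as a loss, to each decision. Over $T$ episodes, the learner is judged by its *regret* and its *cumulative constraint violation*. Three modelling choices matter here.

1. **Hard/Soft Violations:** Soft violation lets safe episodes cancel unsafe ones. Hard violation adds up the positive parts only.
2. **Adversarial/Stochastic Loss and Constraints:** An adversary may change both in every episode, provided that some fixed policy stays feasible throughout.
3. **Bandit/Sign Feedback:** Bandit feedback shows the costs along the sampled trajectory. By *sign feedback* we mean bandit feedback together with one bit per episode, which says whether the policy just played violated that episode's constraint.

The paper *Optimal Regret and Hard Violation for Constrained Markov Decision Processes with Adversarial Losses and Constraints* (Anonymous, n.d.), which we call the source paper, takes the harder option in each case. Its main result, Theorem 5, asserts $\widetilde{\mathcal O}((SHA)^{3/2}\sqrt T)$ regret and hard violation for an algorithm called `BAG-U`. There are three gaps.

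- **(G1)** `BAG-U` updates its penalty with the exact expected violation of its policy. This depends on the unknown transitions and on unobserved costs.
- **(G2)** The analysis bounds a difference $x-y$ from above by substituting an *upper* bound for $y$ (its Eqns. 40–41, 81–82, and 87–89). With the signs corrected, the bounds contain terms linear in $T$.
- **(G3)** The unknown transitions are handled by a substantial lemma imported from Jin et al. (2020).

**Our Contributions:** We address the question **(CQ)** *"What part of this guarantee is true, and how simply can it be proved?"*

- The theorem cannot be proved as stated. No bandit algorithm satisfies it (Theorem 1), and `BAG-U` fails even when it is given the number it reads (Theorem 2).
- The claimed rates are attainable with sign feedback, which is less information than `BAG-U` reads (Theorem 4). Our bounds hold with high probability, control the regret at every intermediate time, and are smaller than the claimed ones by a factor of order $\sqrt{SHA}$.
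- We prove the required unconstrained regret bound from first principles (Theorem 3). Discounting the observed losses reduces the transition error to a sum over visit counts.

Table 1: Guarantees for adversarial losses and constraints with unknown transitions.

| Result | Feedback | Regret | Hard violation |
|---|---|---|---|
| Source paper's claim (false) | Bandit | $\widetilde{\mathcal O}((SHA)^{3/2}\sqrt T)$ | $\widetilde{\mathcal O}((SHA)^{3/2}\sqrt T)$ |
| Theorem 1, every learner | Bandit | – | $\ge T/6$ |
| Theorem 2, `BAG-U` | Bandit and exact violation | $\Omega(T)$ | – |
| **Theorem 4** | **Sign** | $\widetilde{\mathcal O}(HS\sqrt{AT})$ | $\widetilde{\mathcal O}(HS\sqrt{AT})$ |

Section 2 reviews earlier work and Section 3 fixes the model. Section 4 gives the counterexamples, for which known transitions suffice. Section 5 proves the corrected theorem, Section 6 discusses its sharpness, and Section 7 concludes.

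## 2 Related Works

We divide the earlier work into three groups and indicate what we borrow from each.

**Online Learning in MDPs:** Entropic mirror descent over occupancy measures is due to Zimin & Neu (2013), and Rosenberg & Mansour (2019) extended it to unknown transitions. The result closest to our Theorem 3 is that of Jin et al. (2020), who proved the same rate. They divide each observed loss by an upper occupancy bound, and they must then compare occupancy measures across a confidence set. That comparison is Lemma 3 of the source paper, and our proof removes it.

Li & Tsuchiya (2026) and Levy et al. (2026) obtain the better dependence $\sqrt S$ through longer analyses; see also Zhang (2026). The first two are stated for losses fixed in advance, whereas our reduction produces adaptive losses. Both contain precursors of our discounting. Li & Tsuchiya cut a trajectory at its first poorly estimated transition. Levy et al. multiply returns by survival weights, in the spirit of R-max (Brafman & Tennenholtz, 2002). Our contribution is to take the weight to be the ratio of a lower to an upper confidence bound, and to pair it with one-sided flow constraints.

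Our loss estimate is a logarithmic form of implicit exploration (Kocák et al., 2014; Neu, 2015), also known as logarithmic smoothing (Sakhi et al., 2024). The supermartingale argument for it is Neu's.

**Online Learning in CMDPs:** Zhu et al. (2025) obtain square-root bounds for stochastic losses and fully observed adversarial constraints. Yu et al. (2026) do so in linear CMDPs with both adversarial, under full feedback. For adversarial constraints under bandit feedback, Stradi et al. (2025) control soft violation and an approximate regret. We know of no earlier valid proof of Theorem 4.

**Online Learning with Constraints:** Sinha & Vaze (2024) add the clipped constraint to the loss, with a weight exponential in the accumulated violation. They then bound the violation using the trivial linear lower bound on regret. Section 5.2 is a restart version of their idea. Replacing costs by their positive parts for an almost surely feasible comparator, as in Corollary 1, appears in Sarkar & Sinha (2026).

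The result closest to Theorem 1 is Proposition 3.1 of Aggarwal (2026). It uses indistinguishable random signs to show that noisy constraint values force either linear regret or linear hard violation. Our example rests on the same principle. It has no observation noise other than the draw of the action, and it bounds the violation alone.

## 3 Preliminaries

We write $x^+=\max(0,x)$. Products, quotients, logarithms, and inequalities of vectors are taken coordinatewise.

### 3.1 Constrained Markov Decision Process

There are $A$ actions and $S$ states. The states are split into layers $\mathcal S_0=\{s_0\},\mathcal S_1,\dots,\mathcal S_H=\{s_H\}$, so $S\ge2$. An *edge* is a triple $e=(s,a,s')$ with $s\in\mathcal S_h$ and $s'\in\mathcal S_{h+1}$, and $P(e)=P(s'\mid s,a)$ is its transition probability. A *pair* $(s,a)$ always has $s\ne s_H$.

In episode $t$ the learner chooses a policy $\pi_t$. The adversary, knowing $\pi_t$ and the past, chooses $\ell_t(s,a)\in[0,1]$ and $c_t(s,a)\in[-1,1]$ for all pairs. A trajectory $(s_0,a_0,\dots,s_H)$ is then drawn from $\pi_t$ and $P$. Under bandit feedback the learner sees the trajectory and the values of $\ell_t$ and $c_t$ on it. We write $\mathbb E_t$ for expectation conditional on everything that precedes the draw of trajectory $t$.

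### 3.2 Occupancy Measures

The occupancy measure $\rho(s,a)$ of a policy is its probability of visiting $(s,a)$. Let $\Omega$ be the set of occupancy measures, and let $\rho_t$ be that of $\pi_t$. For any vector $q$ on pairs, put $q(s)=\sum_a q(s,a)$. Every $\rho\in\Omega$ satisfies

$$\|\rho\|_1=H,\qquad \rho(s_0)=1,\qquad \rho(s')=\sum_{s,a}\rho(s,a)P(s,a,s')\quad(s'\ne s_0,s_H).\tag{1}$$

**Assumption 1** (Feasibility). *Almost surely, some $\rho^\star\in\Omega$ satisfies $\langle\rho^\star,c_t\rangle\le0$ for all $t\le T$.*

This is Assumption 3 of the source paper, whose analysis also requires the comparator to be feasible (its Eqn. 27). For a feasible $\rho^\star$, regret and hard violation are

$$\mathcal R_t=\sum_{\tau\le t}\langle\rho_\tau-\rho^\star,\ell_\tau\rangle,\qquad \mathcal Z_T=\sum_{t\le T}v_t,\quad\text{where } v_t=\langle\rho_t,c_t\rangle^+ .$$

Theorem 5 of the source paper claims regret $\mathcal O(M(t))$ for all $t\le T$ and hard violation $\mathcal O(M(T)\ln(M(T)+T))$, where

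$$M(t)=(SHA)^{3/2}\sqrt t+SHA\sqrt{SHt\ln(SAt/\delta)}+SHA\sqrt{t\ln(2/\delta)/H}.\tag{2}$$

Its printed violation bound omits the brackets around this sum; we follow the derivation in its Eqn. 64. The claim is worded both in expectation and with probability $1-\delta$, so we treat both forms.

`BAG-U` computes $\zeta_t=\zeta_{t-1}+\omega v_t$ for a constant $\omega>0$, and uses $\zeta_t$ in its gradient. It therefore reads $v_t$. Sign feedback reveals only $b_t=\mathbf 1\{v_t>0\}$, at the end of episode $t$.

### 3.3 Standard Inequalities

Our upper bounds use only the following facts, in which $\iota>0$.

**(F1) Ville's inequality.** A nonnegative supermartingale started at $1$ ever exceeds $e^\iota$ with probability at most $e^{-\iota}$.

**(F2) Maximal Azuma–Hoeffding inequality.** Suppose each of $N$ martingale differences lies, conditionally on the past, in an interval of length $r$. Then some partial sum exceeds $r\sqrt{N\iota/2}$ with probability at most $e^{-\iota}$.

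**(F3) Chernoff bound.** A binomial variable $Y$ with mean $\mu$ satisfies $\mathbb P(|\sqrt Y-\sqrt\mu|>\sqrt\iota)\le2e^{-\iota}$. Indeed, the usual exponent for either tail at $x$ is $x\ln(x/\mu)-x+\mu$. This is at least $(\sqrt x-\sqrt\mu)^2$, because $\ln(x/\mu)\ge2(1-\sqrt{\mu/x})$.

**(F4) Pythagorean inequality.** Let $\mathrm{KL}(p\|q)=\sum_i(p_i\ln(p_i/q_i)-p_i+q_i)\ge0$. Let $\tilde q>0$, and let $K$ be a closed convex set of nonnegative vectors that contains a strictly positive one. The minimizer $q'$ of $\mathrm{KL}(\cdot\|\tilde q)$ over $K$ is strictly positive, and $\mathrm{KL}(p\|q')\le\mathrm{KL}(p\|\tilde q)$ for all $p\in K$.

## 4 Known Transition Function

In this section $H=1$. There are no transitions to learn, and $\rho_t=\pi_t$ is a distribution over actions.

### 4.1 Bandit Feedback and an Arbitrary Learner

Take three actions, zero losses, and independent uniform signs $\sigma_1,\dots,\sigma_T$. For $i\in\{1,2,3\}$, instance $i$ has

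$$c_t(i)=-\sigma_t,\qquad c_t(a)=\sigma_t\quad(a\ne i).$$

Then $\langle\pi,c_t\rangle=\sigma_t(1-2\pi(i))$, so every policy with $\pi(i)=1/2$ is feasible in all episodes.

In each instance the observed cost is a uniform sign, independent of the past and of the action drawn. Hence $\pi_t$ has the same law in all three instances, and it is independent of $\sigma_t$. Summing over the instances gives

$$\sum_{i=1}^3\mathbb E^{(i)}[v_t]=\frac12\,\mathbb E\sum_{i=1}^3|1-2\pi_t(i)|\ \ge\ \frac12\,(3-2)=\frac12 .$$

So some instance has $\mathbb E[\mathcal Z_T]\ge T/6$. By averaging, the same holds for some fixed sequence of signs. Since $\mathcal Z_T\le T$, a probability bound follows as well.

**Theorem 1.** *For every $T$ and every learner with bandit feedback, there is a fixed sequence of constraints, with $H=1$ and $A=3$, that satisfies Assumption 1 and gives*

$$\mathbb E[\mathcal Z_T]\ge T/6\qquad\text{and}\qquad\mathbb P(\mathcal Z_T>T/12)\ge1/11 .$$

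### 4.2 Exact Violation Feedback and `BAG-U`

Now grant `BAG-U` the number $v_t$. Take two actions, $c_t\equiv0$, and $\ell_t=(1/2,1)$. The algorithm becomes projected gradient descent on the simplex, with gradients $\nabla_t=\omega\hat\ell_t$, where

$$\hat\ell_t(a)=\frac{\ell_t(a)\,\mathbf 1\{a\text{ is played}\}}{\pi_t(a)+\Lambda}.$$

Its parameter $\Lambda=\omega\sqrt H>0$ does not depend on $T$. Its step size is $D/(2\sum_{\tau\le t}\|\nabla_\tau\|_2^2)^{1/2}$, where the constant $D$ bounds the diameter of the simplex. For these steps, every $x$ in the simplex satisfies the standard pathwise bound (Orabona, 2019)

$$\sum_t\langle\pi_t-x,\nabla_t\rangle\le D\Big(2\sum_t\|\nabla_t\|_2^2\Big)^{1/2}.$$

Apply this with $x=(0,1)$, the *worse* action. Writing $p_t=\pi_t(2)$, we get

$$\sum_t(1-p_t)\big(\hat\ell_t(1)-\hat\ell_t(2)\big)\le D\sqrt{2T}/\Lambda .$$

The conditional mean of the $t$-th summand is

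$$\frac{(1-p_t)^2}{2(1-p_t+\Lambda)}-\frac{p_t(1-p_t)}{p_t+\Lambda}\ \ge\ \frac{1-2p_t}{2(1+\Lambda)}-\frac{p_t}{\Lambda}\ \ge\ \frac1{2(1+\Lambda)}-\frac{2p_t}\Lambda .$$

The regret against the first action is $\frac12\sum_tp_t$. Taking expectations and rearranging proves the following.

**Theorem 2.** *On this instance, `BAG-U` with access to $v_t$ has*

$$\mathbb E[\mathcal R_T]\ge\frac{\Lambda T}{8(1+\Lambda)}-D\sqrt T .$$

Since $\mathcal R_T\le T$, the regret is also linear with probability bounded away from zero. A correct theorem must therefore change both the feedback model and the algorithm.

## 5 Unknown Transition Function

### 5.1 Bandit Feedback without Constraints

We first consider $N$ episodes with adaptively chosen losses $g_t(s,a)\in[0,1]$ and no constraints. Fix $\varepsilon\in(0,1)$ and set

$$\iota=\ln(4S^2AN/\varepsilon)\ge1,\qquad\eta=\sqrt{\iota/(AN)} .$$

For an edge $e=(s,a,s')$, let $n_t(e)$ and $m_t(s,a)$ count the visits to $e$ and to $(s,a)$ before episode $t$. Define

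$$\underline P_t(e)=\frac{\big((\sqrt{n_t(e)}-\sqrt\iota)^+\big)^2}{\max\{1,m_t(s,a)\}},\qquad w_t(e)=\left(\frac{(\sqrt{n_t(e)}-\sqrt\iota)^+}{\sqrt{n_t(e)}+\sqrt\iota}\right)^2 .$$

Here $\underline P_t$ is a lower confidence bound on $P$, and $w_t$ is its ratio to the matching upper bound. The decision set relaxes Eqn. 1 to

$$K_t=\Big\{q\ge0:\ q(s_0)=1,\ \ q(s')\ge\sum_{s,a}q(s,a)\underline P_t(s,a,s')\ \text{ for } s'\ne s_0,s_H\Big\}.$$

---

**Algorithm 1** `Discounted Mirror Descent (DMD)`

**Require:** $N$, $\varepsilon$.

Set $q_1(s,a)=1/(|\mathcal S_h|A)$ for $s\in\mathcal S_h$. For $t=1,\dots,N$:

1. Play $\pi_t(a\mid s)=q_t(s,a)/q_t(s)$. Observe the edges $e_{t,h}=(s_h,a_h,s_{h+1})$ and the losses $g_t(s_h,a_h)$.
2. Put $W_{t,h}=\prod_{j<h}w_t(e_{t,j})$ and $X_t(s_h,a_h)=W_{t,h}\,g_t(s_h,a_h)$. Put $X_t=0$ on unvisited pairs.
3. Put $z_t=\eta X_t/q_t$. Let $q_{t+1}$ minimize $\mathrm{KL}\big(\cdot\,\|\,q_t/(1+z_t)\big)$ over $K_{t+1}$.

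---

We have $q_1\in K_1$ because $\underline P_1=0$. Since $\underline P_t\le1$, each $K_t$ contains the positive vector equal to $S^h/A$ on layer $h$. By (F4), every $q_t$ is positive, so the algorithm is well defined.

The vector $q_t$ need not be close to $\rho_t$. The first lemma shows that, after discounting, dividing by $q_t$ nevertheless does not overestimate a loss in expectation.

**Lemma 1.** *If $w_tP\le\underline P_t$, then $\mathbb E_t[X_t]\le q_t\,g_t$.*

*Proof.* See Appendix A.1. □

**Lemma 2.** *Let $G_t=\sum_hg_t(s_h,a_h)$ be the realized loss of episode $t$. With probability at least $1-\varepsilon$, the following hold for all $k\le N$:*

- *(a) $w_tP\le\underline P_t\le P$ for all $t\le N+1$;*
- *(b) $\sum_{t\le k}\ln(1+z_t(s,a))\le\eta\sum_{t\le k}g_t(s,a)+\iota$ for every pair $(s,a)$;*
- *(c) $\sum_{t\le k}\langle\rho_t,g_t\rangle\le\sum_{t\le k}G_t+H\sqrt{N\iota}$.*

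*Proof.* See Appendix A.2. □

Work on this event, and take any $\rho\in\Omega$ and $k\le N$. We compare the realized loss $G_t$ with the discounted loss $\|X_t\|_1$, and then the discounted loss with the loss of $\rho$.

**Cost of discounting.** The weights lie in $[0,1]$, so $1-W_{t,h}\le\sum_j(1-w_t(e_{t,j}))$. Also,

$$1-w_t(e)\le2\big(1-\sqrt{w_t(e)}\big)\le\frac{4\sqrt\iota}{\sqrt{n_t(e)}+\sqrt\iota}\le4\sqrt{\frac{\iota}{n_t(e)+1}} .$$

Over $n$ traversals of one edge, these terms sum to at most $8\sqrt{\iota n}$. Layer $h$ has $|\mathcal S_h|A|\mathcal S_{h+1}|$ edges, which share at most $N$ traversals. Cauchy–Schwarz and $\sqrt{xy}\le(x+y)/2$ give

$$\sum_{t\le k}\big(G_t-\|X_t\|_1\big)\le8H\sum_{h<H}\sqrt{|\mathcal S_h||\mathcal S_{h+1}|AN\iota}\le8HS\sqrt{AN\iota}.\tag{3}$$

**Discounted loss.** Eqn. 1 and part (a) give $\rho\in K_{t+1}$. By (F4),

$$\mathrm{KL}(\rho\|q_{t+1})-\mathrm{KL}(\rho\|q_t)\le\sum_{s,a}\Big(\rho\ln(1+z_t)-\frac{q_tz_t}{1+z_t}\Big).$$

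Since $q_tz_t=\eta X_t$, $X_t\le1$, and $z/(1+z)\le\ln(1+z)$,

$$\frac{q_tz_t}{1+z_t}=\eta X_t-\eta X_t\frac{z_t}{1+z_t}\ge\eta X_t-\eta\ln(1+z_t).$$

Now sum over $t\le k$, use $\mathrm{KL}(\rho\|q_1)\le H\ln(SA)\le H\iota$, and apply part (b):

$$\eta\sum_{t\le k}\|X_t\|_1\le H\iota+\sum_{s,a}\big(\rho(s,a)+\eta\big)\Big(\eta\sum_{t\le k}g_t(s,a)+\iota\Big).$$

Dividing by $\eta$ yields

$$\sum_{t\le k}\|X_t\|_1\le\sum_{t\le k}\langle\rho,g_t\rangle+\frac{2H\iota}\eta+\eta SAN+SA\iota.\tag{4}$$

Add part (c), Eqn. 3, and Eqn. 4. If $A\iota\le N$, then $SA\iota\le S\sqrt{AN\iota}$, and the regret is at most $(8HS+3H+2S)\sqrt{AN\iota}$. If $A\iota>N$, the regret is trivially at most $HN\le H\sqrt{AN\iota}$. As $S\ge2$, we have proved the following.

**Theorem 3.** *Against an adaptive adversary, with probability at least $1-\varepsilon$, `DMD` satisfies*

$$\sum_{t\le k}\langle\rho_t-\rho,g_t\rangle\le12HS\sqrt{AN\ln(4S^2AN/\varepsilon)}$$

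*simultaneously for all $k\le N$ and all $\rho\in\Omega$.*

### 5.2 Sign Feedback with Constraints

We run `DMD` on a penalized loss and double the penalty whenever too much violation accumulates. Fix $\delta\in(0,1)$ and put

$$\beta(t)=41HS\sqrt{At\ln(16S^2At^3/\delta)} .$$

---

**Algorithm 2** `Discounted Mirror Descent with Penalty Doubling (DMD-P)`

**Require:** $T$, $\delta$.

Set $\lambda=1$ and $Q=0$. For $t=1,\dots,T$:

1. If no copy of `DMD` is running, start a fresh one with $N=t$ and $\varepsilon=\delta/(4t^2)$. A copy expires after its $N$ episodes.
2. Play the policy of the running copy. Observe $b_t$ and $C_t=\sum_hc_t(s_h,a_h)$.
3. Give the copy the trajectory, together with the values on it of
$$g_t=\frac{\ell_t+\lambda(1+b_tc_t)}{3\lambda}.$$
4. Add $b_tC_t$ to $Q$. If $Q\ge7\beta(T)$, double $\lambda$, reset $Q$ to $0$, and discard the copy.

---

*Phase* $j$ consists of the episodes played with $\lambda=2^j$. It is *complete* if it ends with the test in step 4 succeeding. For an interval $I$ of episodes, let $\mathcal R(I)$ and $\mathcal Z(I)$ be the regret and hard violation incurred in $I$.

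The loss $g_t$ lies in $[0,1]$. It is fixed before trajectory $t$ is drawn, because $b_t$ depends only on $\pi_t$, $P$, and $c_t$. So Theorem 3 applies to each copy, conditionally on the history at its start; a copy that stops early can be padded with zero losses. Since $\sum_t\delta/(4t^2)<\delta/2$, all copies obey their bounds with probability at least $1-\delta/2$.

Next, $\mathbb E_t[b_tC_t]=b_t\langle\rho_t,c_t\rangle=v_t$ and $|b_tC_t|\le H$. By (F2), with probability at least $1-\delta/2$, every interval $I$ satisfies

$$\Big|\sum_{t\in I}b_tC_t-\mathcal Z(I)\Big|\le2H\sqrt{2T\ln(4/\delta)}\le\beta(T).\tag{5}$$

Work on both events, and let $\rho^\star$ be any feasible comparator. All occupancy measures have mass $H$, and $\langle\rho^\star,c_t\rangle\le0$. Hence

$$\langle\rho_t-\rho^\star,\ell_t\rangle+\lambda v_t\le3\lambda\langle\rho_t-\rho^\star,g_t\rangle .$$

Let $I$ be an initial segment of phase $j$ that ends at episode $t$. The copies used in $I$ have horizons $\tau,2\tau,4\tau,\dots$, all at most $t$, where $\tau$ is the first episode of the phase. The square roots of these horizons sum to at most $(2+\sqrt2)\sqrt t$, and $12(2+\sqrt2)<41$. Theorem 3 therefore gives

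$$\mathcal R(I)+2^j\mathcal Z(I)\le3\cdot2^j\beta(t).\tag{6}$$

If $I$ is the whole of a complete phase $j$, then $\mathcal Z(I)\ge6\beta(T)$ by Eqn. 5. Eqn. 6 then shows that its regret is negative:

$$\mathcal R(I)\le-3\cdot2^j\beta(T).\tag{7}$$

**Regret.** Suppose episode $t$ lies in phase $j$. Apply Eqn. 6 to that phase and Eqn. 7 to all earlier ones:

$$\mathcal R_t\le3\cdot2^j\beta(t)-3(2^j-1)\beta(T)\le3\beta(t).$$

**Violation.** Every interval has regret at least $-HT$, and $\beta(T)\ge H\sqrt T$. By Eqn. 7, a complete phase $j$ has $2^j\le\sqrt T$. So there are at most $2+\frac12\log_2T$ phases. In each of them $Q$ stays below $7\beta(T)+H$, so by Eqn. 5 each has violation at most $9\beta(T)$.

This proves the corrected main theorem.

**Theorem 4.** *Consider adaptive adversarial losses and constraints satisfying Assumption 1, unknown transitions, and sign feedback. With probability at least $1-\delta$, for all feasible $\rho^\star$ and all $t\le T$, `DMD-P` satisfies*

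$$\mathcal R_t\le3\beta(t)\qquad\text{and}\qquad\mathcal Z_T\le9\beta(T)\big(2+\tfrac12\log_2T\big),$$

*where $\beta(t)=\mathcal O\big(HS\sqrt{At\ln(SAt/\delta)}\big)$.*

We always have $\mathcal R_t,\mathcal Z_T\le HT$. For $T\ge2$ and $\delta=1/T$, the same bounds therefore hold in expectation after adding $H$.

### 5.3 Bandit Feedback with a Pointwise Feasible Comparator

Section 5.2 used only two properties of $b_t\in\{0,1\}$: it is fixed before the trajectory, and $b_t\langle\rho_t,c_t\rangle=v_t$. For nonnegative costs, the constant $b_t=1$ has both. Replacing $c_t$ by $c_t^+$ can only increase the violation, and it preserves the feasibility of a comparator that never incurs a positive cost.

**Corollary 1.** *Suppose $\rho^\star\in\Omega$ satisfies $c_t(s,a)\le0$ for all $t$ and all pairs with $\rho^\star(s,a)>0$. Then `DMD-P`, run on $c_t^+$ with $b_t=1$, attains the bounds of Theorem 4 against $\rho^\star$ using bandit feedback alone.*

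## 6 Optimality of the bounds

**Minimax Optimality:** By Theorem 1, the extra bit cannot be dropped from Theorem 4. When $c_t\equiv0$ the bit carries no information, so the unconstrained regret lower bound $\Omega(H\sqrt{SAT})$ applies (Jin et al., 2018, as stated in Jin et al., 2020). Our regret is thus optimal in $T$ up to logarithms. We do not claim that the violation bound is optimal.

**Constant Factors:** The function $\beta$ is smaller than the second term of Eqn. 2 by a factor of order $\sqrt{SHA}$, with the same logarithm. It matches the unconstrained rate of Jin et al. (2020) and exceeds the lower bound by $\sqrt S$, up to logarithms. Each episode needs one projection, in relative entropy rather than Euclidean distance. The projection involves fewer than $SA$ nonnegative variables and fewer than $S$ further linear constraints.

## 7 Conclusion

Under Assumption 1 alone, bandit feedback cannot guarantee sublinear hard violation against adversarial constraints. The main theorem of the source paper is therefore false as stated. Its rates do hold, for a different algorithm, once the learner is told whether each policy it played was feasible. The proof consists of an induction over layers, a count of edge visits, a telescoping sum, and a doubling argument.

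## Broader Impact Statement

These results are theoretical. Theorem 1 shows that sampled costs may be unable to reveal which policies are safe. Any application of Theorem 4 should therefore confirm that the feasibility bit is actually available.

## References

V. Aggarwal. Constrained online learning with noisy constraint values. arXiv:2609.06921, 2026.

E. Altman. *Constrained Markov Decision Processes*. Chapman and Hall, 1999.

Anonymous. Optimal regret and hard violation for constrained Markov decision processes with adversarial losses and constraints. Manuscript under double-blind review, n.d.

R. Brafman and M. Tennenholtz. R-max: A general polynomial time algorithm for near-optimal reinforcement learning. *JMLR*, 2002.

C. Jin, Z. Allen-Zhu, S. Bubeck, and M. I. Jordan. Is Q-learning provably efficient? *NeurIPS*, 2018.

C. Jin, T. Jin, H. Luo, S. Sra, and T. Yu. Learning adversarial Markov decision processes with bandit feedback and unknown transition. *ICML*, 2020.

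T. Kocák, G. Neu, M. Valko, and R. Munos. Efficient learning by implicit exploration in bandit problems with side observations. *NeurIPS*, 2014.

O. Levy, A. Rosenberg, A. Cohen, and Y. Mansour. Improved regret in adversarial MDPs via model-free self-normalized policy optimization. arXiv:2611.36067, 2026.

M. Li and T. Tsuchiya. Minimax optimal regret bound for adversarial MDPs with unknown transitions. arXiv:2611.36511, 2026.

G. Neu. Explore no more: Improved high-probability regret bounds for non-stochastic bandits. *NeurIPS*, 2015.

F. Orabona. A modern introduction to online learning. arXiv:1912.13213, 2019.

A. Rosenberg and Y. Mansour. Online convex optimization in adversarial Markov decision processes. *ICML*, 2019.

O. Sakhi, I. Aouali, P. Alquier, and N. Chopin. Logarithmic smoothing for pessimistic off-policy evaluation, selection and learning. *NeurIPS*, 2024.

D. Sarkar and A. Sinha. A simple reduction scheme for constrained contextual bandits with adversarial contexts via regression. arXiv:2602.05019, 2026.

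A. Sinha and R. Vaze. Optimal algorithms for online convex optimization with adversarial constraints. *NeurIPS*, 2024.

F. E. Stradi, E. F. Chiefari, M. Castiglioni, A. Marchesi, and N. Gatti. Beyond Slater's condition in online CMDPs with stochastic and adversarial constraints. arXiv:2509.20114, 2025.

K. Yu, H. Wei, and D. Lee. Rate-optimal algorithm for adversarial linear CMDPs. arXiv:2610.00927, 2026.

M. Zhang. B²OMD: Near-optimal regret guarantee for adversarial MDPs with unknown transitions and bandit feedback. arXiv:2611.38473, 2026.

J. Zhu, K. Yu, D. Lee, X. Liu, and H. Wei. An optimistic algorithm for online CMDPs with anytime adversarial constraints. *ICML*, 2025.

A. Zimin and G. Neu. Online learning in episodic Markovian decision processes by relative entropy policy search. *NeurIPS*, 2013.

## A Appendix

### A.1 Proof of Lemma 1 in Section 5.1

For $s\in\mathcal S_h$ with $h<H$, let $y(s)=\mathbb E_t[W_{t,h}\mathbf 1\{s_h=s\}]$. We show $y(s)\le q_t(s)$ by induction on $h$. Both sides equal $1$ at $s_0$. For $s'$ in the next layer,

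$$y(s')=\sum_{s,a}y(s)\,\pi_t(a\mid s)\,P(s,a,s')\,w_t(s,a,s')\le\sum_{s,a}q_t(s,a)\,\underline P_t(s,a,s')\le q_t(s'),$$

where the last step uses $q_t\in K_t$. Hence

$$\mathbb E_t[X_t(s,a)]=y(s)\,\pi_t(a\mid s)\,g_t(s,a)\le q_t(s,a)\,g_t(s,a).\qquad\square$$

### A.2 Proof of Lemma 2 in Section 5.1

(a) For each pair, draw $N$ independent successor states in advance and use them on its successive visits. Apply (F3) to every edge and every sample size $m\le N$. Except with probability $2S^2ANe^{-\iota}$, every edge $e=(s,a,s')$ and every $t\le N+1$ satisfy

$$\big((\sqrt{n_t(e)}-\sqrt\iota)^+\big)^2\le m_t(s,a)P(e)\le\big(\sqrt{n_t(e)}+\sqrt\iota\big)^2 .$$

This gives (a) when $m_t(s,a)\ge1$. When $m_t(s,a)=0$, both $w_t(e)$ and $\underline P_t(e)$ vanish.

(b) Fix a pair. Whether $w_tP\le\underline P_t$ holds is determined before episode $t$. When it holds, Lemma 1 gives $\mathbb E_t[1+z_t]\le1+\eta g_t\le e^{\eta g_t}$ at that pair. So the product $\prod_{t\le k}(1+z_t)e^{-\eta g_t}$, stopped just before the first episode where the condition fails, is a nonnegative supermartingale started at $1$. On the event in (a) it is never stopped. By (F1) and a union bound over pairs, the probability that (a) holds and (b) fails is at most $SAe^{-\iota}$.

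(c) We have $G_t\in[0,H]$ and $\mathbb E_t[G_t]=\langle\rho_t,g_t\rangle$. By (F2), part (c) fails with probability at most $e^{-\iota}$.

The three failure probabilities sum to at most $4S^2ANe^{-\iota}=\varepsilon$. □
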